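\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\y}{\widetilde{y}}
\newcommand{\one}{\mathbf{1}}

\title{Segmenting Watermarked Texts at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A published text of $m$ tokens mixes human writing with passages copied from a watermarked language model. A detector holds the $n$ watermark keys, but knows neither the model nor which key produced which token. Li, Li and Zhang (2024) locate a single boundary with error $O_p(\sqrt{mB\log(m/B)})$, where $B$ is a window size. We determine the optimal error. Suppose that, locally, a fraction $\rho$ of the tokens in the watermarked passages are unedited and were drawn from distributions with no probability above $1-\Delta$. For both inverse transform and exponential minimum sampling, we locate all $K$ boundaries to within $O(\log(K/\delta)/(\rho^2\Delta))$ tokens with probability $1-\delta$. If $\rho$ and $\Delta$ are unknown, an iterated logarithm of $1/(\rho^2\Delta)$ is added to the numerator. The passages need only have length of order $\log(nm/\delta)/(\rho^2\Delta)$. We prove lower bounds for the rate, the iterated logarithm and the passage length, and they hold for every watermark that preserves the text distribution.
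\end{abstract}

\section{Introduction}

The provider of a large language model (LLM) can watermark its output by using a secret key sequence as the source of randomness for sampling. Anyone holding the keys can later check whether a text depends on them. A user, however, may publish only parts of the output, with some words replaced and with original writing in between. The detector then has to say where the watermarked parts begin and end.

Li, Li and Zhang \cite{LLZ} formulated this as a change point problem. They compute a randomization $p$-value for each moving window of $B$ tokens and look for a break in the distribution of these $p$-values. For one change point $\tau^*$ in a text of length $m$, their Theorem 3 states that
\begin{equation}\label{eq:old}
|\hat\tau-\tau^*|=O_p\Big(\sqrt{mB\log(m/B)}\big/D\Big),
\end{equation}
where $D$ is the Kolmogorov--Smirnov distance between the uniform law and the average law of the watermarked $p$-values.

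This paper finds the best possible accuracy, including its dependence on the randomness available to the LLM. Let $\rho$ and $\Delta$ be as in the abstract. Our estimator does not know them, recovers the number $K$ of change points, and satisfies
\begin{equation}\label{eq:new}
\max_{l\le K}|\hat\tau_l-\tau_l|\le C\,\frac{\log((K+1)/\delta)+\log\log(8/(\rho^2\Delta))}{\rho^2\Delta}
\end{equation}
with probability $1-\delta$. The right side involves none of $m$, $n$ and $B$.

Two observations lead to this bound. First, a token is independent of all keys used after it. The true alignment of a passage with the keys is therefore the \emph{latest} one at which a test is significant, however repetitive the LLM may be. Second, once the alignment is known, the start of the passage can be estimated by the last position that shows no evidence of a watermark immediately to its left, at any scale. This makes localization about as easy as testing.

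\subsection{Related works and contributions}

We study the watermarks of Kuditipudi et al.\ \cite{KTHL} and Aaronson \cite{Aar}. Segmentation methods besides \cite{LLZ} include its adaptive extension \cite{LLL}, a search over a geometric cover of intervals \cite{ZLWL}, and a coarse-to-fine search \cite{Pan}.

The closest work is that of Bonnerjee, Roy and Karmakar \cite{BRK}, which builds on \cite{Kley}. They assume that each token comes paired with its key, and that the watermark raises the mean of a score by at least a gap $\eta$. With a tuning constant $\tilde\eta<\eta/2$, they locate a watermarked interval with error $O_p(1/\tilde\eta)$ when $\eta$ is bounded away from zero. They also report the rate $\tilde\eta^{-2}$ under a local sub-Gaussian condition, and they treat several intervals. Thus an $O_p(1)$ error is known for a fixed signal and a known alignment. For sub-Gaussian scores with variance proxy $\sigma^2$ and mean gap $\eta$, Li, Zhu, Li and Shi \cite{LZLS} obtain the error $\sigma^2\log(m/\delta)/\eta^2$, together with a lower bound for estimators that see only the given scores. Bounds in terms of $\eta^{-2}$ lose a polynomial factor for low-entropy text. For example, the inverse transform score in \cite{BRK} has $\eta=\Delta/3$, which leads to $\Delta^{-2}$, whereas the optimal rate turns out to be $\Delta^{-1}$.

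Blanchet et al.\ \cite{Bla} study phase transitions for rules that classify tokens one at a time, and \cite{WMM} controls a false discovery rate over given blocks. These criteria differ from the error in a boundary. For testing a whole text, the parameter $\Delta$ comes from \cite{LRW1}, and the combination $\rho^2\Delta$ appears, at the level of exponents, in the detection boundary of \cite{LRW2} for exponential minimum sampling; see also \cite{Lat}.

Several of our tools are standard. We scan over tail levels as in higher criticism \cite{DJ} and mix betting martingales as in \cite{WR}; e-processes are applied to watermarks in \cite{SWZ}. Inverting multiscale tests and refining pilot estimates are established change point techniques \cite{FMS,VFLR}. An iterated logarithm as the cost of an unknown signal size goes back to sequential testing \cite{Far}.

Relative to these works, our contributions are as follows.

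\noindent(a) We construct a test whose Type II error exponent has order at least $\rho^2\Delta$ under both watermarks, for every vocabulary size and every LLM; see Theorem \ref{thm:test} and Corollary \ref{cor:ex}.

\noindent(b) We prove \eqref{eq:new} with unknown alignment and under substitutions, insertions and deletions; see Theorem \ref{thm:main}. With the same probability, no token of a non-watermarked passage is attributed to the LLM. Applied directly to the window $p$-values of \cite{LLZ}, our argument gives an error of order $B$; see Corollary \ref{cor:window}.

\noindent(c) We prove matching lower bounds for all estimators based on the keys and the text, and for all distribution-preserving watermarks; see Theorem \ref{thm:lower}.

\section{Problem setup}

We write $[n]=\{1,\dots,n\}$ and $(a,b]=\{a+1,\dots,b\}$. An interval is \emph{dyadic} if it has the form $(i2^k,(i+1)2^k]$ with $i\in\mathbb Z$ and $k\ge0$. The letter $C$ denotes a sufficiently large absolute constant.

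\subsection{Watermarked text generation}

The vocabulary is $[V]$ with $V\ge2$. The keys $\xi_1,\dots,\xi_n$ are i.i.d.\ copies of a variable $\xi$. Let $\cG_0$ be a $\sigma$-field independent of the keys, representing the prompt and the user's own randomness, and let $\cG_i=\sigma(\cG_0,\xi_{1:i})$. The LLM generates
\[
y_i=\Gamma(\xi_i,\mu_i),\qquad i\in[n],
\]
where the next token distribution $\mu_i$ is $\cG_{i-1}$-measurable and otherwise arbitrary. The decoder $\Gamma$ is \emph{distribution-preserving}, meaning that $\Gamma(\xi,\mu)$ has law $\mu$ for every $\mu$.

\begin{example}[Inverse transform sampling \cite{KTHL}]\label{ex:its}
The key is $\xi=(\pi,u)$, with $\pi$ a uniform permutation of $[V]$ and $u\sim\mathrm{Unif}[0,1]$ independent of $\pi$. The decoder lists the tokens $w$ by increasing $\pi(w)$ and returns the first at which the cumulative $\mu$-mass reaches $u$.
\end{example}

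\begin{example}[Exponential minimum sampling \cite{Aar}]\label{ex:ems}
The key is a vector $\xi=(U_1,\dots,U_V)$ of independent $\mathrm{Unif}[0,1]$ variables. The decoder returns the token $w$ in the support of $\mu$ that maximizes $\log(U_w)/\mu(w)$.
\end{example}

The published text is $\y_{1:m}$ with $m\geq 2$. Its positions are split into non-random intervals, called \emph{pieces}, of two kinds.
\begin{itemize}
\item In a \emph{non-watermarked} piece, the user writes every token. No two such pieces are adjacent.
\item A \emph{watermarked} piece $W$ has a non-random shift $d_W$ with $W+d_W\subset[n]$. On a non-random set of \emph{retained} positions $j\in W$ we have $\y_j=y_{j+d_W}$. The user writes the other tokens.
\end{itemize}
Watermarked pieces may be adjacent, as happens after a deletion. The detector sees $\xi_{1:n}$ and $\y_{1:m}$, and knows a set $\cD\subset\mathbb Z$ containing all the shifts.

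\begin{assumption}\label{ass:user}
If the user writes $\y_j$, then $\y_j$ is $\cG_{j+d-1}$-measurable for every $d\in\cD$ with $j+d\in[n]$.
\end{assumption}

This assumption is in force throughout. The main case is $\cD=\mathbb Z$. The alignment is then unknown and the user's tokens are independent of the keys, as under the null hypothesis of \cite{LLZ}. When $\cD=\{0\}$, the alignment is known and the user may react to all preceding text, as in \cite{BRK}.

For $j$ in a watermarked piece $W$, let $\widetilde\mu_j=\mu_{j+d_W}$ if $j$ is retained, and let $\widetilde\mu_j$ be the point mass at $\y_j$ otherwise. In both cases, almost surely,
\begin{equation}\label{eq:rep}
\y_j=\Gamma(\xi_{j+d_W},\widetilde\mu_j),\qquad \widetilde\mu_j\text{ is }\cG_{j+d_W-1}\text{-measurable}.
\end{equation}

\subsection{Watermarked text detection}

Call $s\in\{1/2,1/4,\dots\}$ a \emph{level}. We use a score $h_s(\xi,w)\in[-1,1]$ for each level, such that for all tokens $w$ and distributions $\mu$,
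\begin{equation}\label{eq:score}
\bbE h_s(\xi,w)=0,\qquad g_s(\mu):=\bbE h_s(\xi,\Gamma(\xi,\mu))\ge0,\qquad \bbE h_s(\xi,\Gamma(\xi,\mu))^2\le s+g_s(\mu).
\end{equation}
Put $\omega(2^{-q})=1/(q(q+1))$. For an interval $I$ and a shift $d$, define
\begin{equation}\label{eq:E}
E(I,d)=\sum_{s,\lambda}\omega(s)\omega(\lambda)\prod_{j\in I}\big\{1+\lambda h_s(\xi_{j+d},\y_j)\big\}.
\end{equation}
Here $s$ and $\lambda$ run over the levels that are at least $1/m$. A score is read as zero if $j\notin[m]$ or $j+d\notin[n]$.

Let $s$ be a level and $0<\kappa\le s$. An interval $I$ inside a watermarked piece is \emph{$(\kappa,s)$-strong} if
\begin{equation}\label{eq:strong}
\frac1{|I|}\sum_{j\in I}g_s(\widetilde\mu_j)\ge\sqrt{\kappa s}.
\end{equation}
This is an event, because the $\widetilde\mu_j$ are random.

\begin{theorem}\label{thm:test}
Assume \eqref{eq:score} and let $T\ge1$.
\begin{itemize}
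\item[(i)] Let $d\in\cD$. If $I$ lies in a non-watermarked piece, or in a watermarked piece $W$ with $d>d_W$, then $P(E(I,d)\ge T)\le1/T$.
\item[(ii)] If $I$ lies in a watermarked piece $W$, then, with $\Lambda_\kappa=\{\log_2(32/\kappa)\}^4$,
\[
P\big(E(I,d_W)<T,\ I\text{ is }(\kappa,s)\text{-strong}\big)\le T\Lambda_\kappa e^{-\kappa|I|/32}.
\]
\end{itemize}
\end{theorem}

To apply this to the examples, write $\Delta(\mu)=1-\max_w\mu(w)$. For $\rho\in(0,1]$ and $\Delta\in(0,1/2]$, call $I$ \emph{$(\rho,\Delta)$-regular} if
\[
\frac1{|I|}\sum_{j\in I}\min\{\Delta(\widetilde\mu_j),\Delta\}\ge\rho\Delta .
\]
This holds if $\Delta(\widetilde\mu_j)\ge\Delta$ at a fraction $\rho$ of the positions, even when all other tokens are deterministic or substituted. It also holds with $\Delta=1/2$ if the average of $\Delta(\widetilde\mu_j)$ is at least $\rho$.

\begin{corollary}\label{cor:ex}
In Examples \ref{ex:its} and \ref{ex:ems}, take respectively
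\[
h_s(\xi,w)=\frac{V+1-2\pi(w)}{V-1}\,\one\{u\le s\},\qquad h_s(\xi,w)=\one\{U_w>1-s\}-s.
\]
Then \eqref{eq:score} holds and $g_s(\mu)\ge\min\{\Delta(\mu),s\}/8$. Every $(\rho,\Delta)$-regular interval is $(\kappa,s)$-strong with $\kappa=\rho^2\Delta/128$ and $s$ the level in $(\Delta/2,\Delta]$.
\end{corollary}

\begin{remark}
Other watermarks are covered too. Let $h\in[-1,1]$ be any score with mean zero at each fixed token and nonnegative mean under the watermark. Set $h_{1/2}=h/2$, and $h_s=0$ at the other levels. An average mean gap $\eta$ then gives $\kappa=\eta^2/2$. The gain from $\Delta^2$ to $\Delta$ in Corollary \ref{cor:ex} comes from scores whose mean and variance both have order $\Delta$.
\end{remark}

\section{Sub-string identification}

The change points $\tau_1<\dots<\tau_K$ are the $t\in[m-1]$ for which exactly one of $t$ and $t+1$ lies in a watermarked piece. We first treat one change point, with the watermark on its right and a test statistic $E(I)$ available on each dyadic interval.

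The nearest dyadic intervals of length $2^k$ on the two sides of an integer $t$ are
\begin{align*}
I_k^-(t)&=\big(2^k\lfloor t/2^k\rfloor-2^k,\ 2^k\lfloor t/2^k\rfloor\big]\subset(t-2^{k+1},t],\\
I_k^+(t)&=\big(2^k\lceil t/2^k\rceil,\ 2^k\lceil t/2^k\rceil+2^k\big]\subset(t,t+2^{k+1}].
\end{align*}
Fix $\epsilon\in(0,1)$ and integers $0\le k_0\le k_1$. Call $t$ \emph{left-clean} if
\begin{equation}\label{eq:clean}
E(I_k^-(t))<T_k:=\frac{(k-k_0+1)(k-k_0+2)}{\epsilon}\qquad\text{for all }k_0\le k\le k_1 .
\end{equation}
Define \emph{right-clean} in the same way with $I_k^+(t)$. We estimate the change point by the largest left-clean position.

\begin{proposition}\label{prop:one}
Let $\tau\le b<\tau+2^{k_1+2}$ be integers, let $r\ge2^{k_0+2}$, $\gamma>0$ and $\Lambda\ge1$, and let $\cA$ be an event. Suppose that for all $T\ge1$:
\begin{itemize}
\item[(a)] $P(E(I_k^-(\tau))\ge T)\le1/T$ for $k_0\le k\le k_1$;
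\item[(b)] $P(E(I)<T,\ \cA)\le T\Lambda e^{-\gamma|I|}$ for every dyadic $I\subset(\tau,b]\cap(\tau,\tau+4|I|]$ with $r/4<|I|\le2^{k_1}$.
\end{itemize}
Then $\tau$ is left-clean with probability at least $1-\epsilon$. Moreover, with $H=2+\max\{0,-\log_2(\gamma2^{k_0})\}$,
\begin{equation}\label{eq:tail}
P\big(\cA,\text{ and some }t\text{ with }\tau+r<t\le b\text{ is left-clean}\big)\le\frac{88\Lambda H^2}{\epsilon}\,e^{-\gamma r/8}.
\end{equation}
\end{proposition}

The proposition assumes nothing about intervals that straddle $\tau$ or about the dependence between tests. It already improves \eqref{eq:old} when only window $p$-values are available.

\begin{corollary}\label{cor:window}
As in \cite{LLZ}, let $p_1,\dots,p_m$ be $B$-dependent, with $p_i$ uniform for $i\le\tau^*$. Consider the subsequence $(p_{i(B+1)})_i$. Suppose that, on every run of at least $D^{-2}$ of its terms after $\tau^*$, the average cdf is at Kolmogorov--Smirnov distance at least $D\in(0,1]$ from the uniform cdf. For each $\delta\in(0,1)$ there is an estimator, not depending on $D$, such that with probability at least $1-\delta$,
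\[
|\hat\tau-\tau^*|\le CB\,\frac{\log(2/\delta)+\log\log(8/D)}{D^2}.
\]
\end{corollary}

\begin{remark}
The distance condition holds if the watermarked $p$-values share a law at distance $D$ from the uniform. In \cite{LLZ} it is imposed only on the average over the whole watermarked part. Some local condition is needed, also for \eqref{eq:old}: if the LLM is deterministic on the first half of its output, the data have the same law as if the user had typed that half.
\end{remark}

\subsection{Multiple change points and unknown alignment}

We now remove the factor $B$ by returning to the tokens. In Algorithm \ref{alg:main}, windows serve only to find the pieces roughly and to identify their shifts.

\begin{algorithm}[ht]
\caption{Segmentation by latest alignment and clean endpoints}\label{alg:main}
\textbf{Input:} keys $\xi_{1:n}$, text $\y_{1:m}$, window size $B=2^{k_1}$, and $\delta\in(0,1)$. Set $k_0=0$.
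\begin{enumerate}
\item Call $((i-1)B,iB]$, $1\le i\le\lfloor m/B\rfloor$, the \emph{blocks}. For each block $J$, let
\[
\cD_J=\{d\in\cD:\ J+d\subset[n],\ E(J,d)\ge4nm^2/\delta\}.
\]
Flag $J$ if $\cD_J\ne\emptyset$.
\item Also flag each block whose two neighbors were both flagged in Step 1.
\item Let $a_1<\dots<a_{\hat K}$ be the boundaries between a flagged and an unflagged block. If $\hat K\geq 1$, set $\epsilon=\delta/(4\hat K)$ in \eqref{eq:clean}.
\item If the flagged block is to the right of $a_l$, let $J=(a_l+B,a_l+2B]$. Let $\hat\tau_l$ be the largest integer in $[a_l-B,a_l+B]$ that is left-clean for $E(\cdot,\max\cD_J)$, or $a_l-B$ if there is none.
\item If the flagged block is to the left of $a_l$, let $J=(a_l-2B,a_l-B]$. Let $\hat\tau_l$ be the smallest integer in $[a_l-B,a_l+B]$ that is right-clean for $E(\cdot,\max\cD_J)$, or $a_l+B$ if there is none.
\end{enumerate}
In Steps 4 and 5, set $\hat\tau_l=a_l$ if $J$ is not a block or $\cD_J=\emptyset$.\\
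\textbf{Output:} $\hat K$ and $\hat\tau_1,\dots,\hat\tau_{\hat K}$, with the flagged sides labeled as watermarked.
\end{algorithm}

The algorithm takes $O(nm\log^2m)$ arithmetic operations, and $O(m\log^2m)$ if $\cD=\{0\}$. When $(\kappa,s)$ is known, we also consider a \emph{tuned version}. It replaces \eqref{eq:E} by the single unweighted product with this $s$ and $\lambda=\sqrt{\kappa/s}/8$, and takes $k_0=\lfloor\log_2(1/\kappa)\rfloor$.

Fix $(\kappa,s)$. Let $\cA(r)$ be the event that each of the following intervals is $(\kappa,s)$-strong, provided that it lies inside a watermarked piece:
\begin{itemize}
\item the blocks;
\item the dyadic intervals $I$ with $r/4<|I|\le B$ and $I\subset(\tau_l-4|I|,\tau_l+4|I|]$ for some $l$.
\end{itemize}
Short intervals thus need to carry a signal only near the change points. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:score}. Suppose that every piece has length at least $3B$, and that
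\begin{equation}\label{eq:B}
B\ge C\,\frac{\log(nm/\delta)}{\kappa}.
\end{equation}
Let
\begin{equation}\label{eq:r}
r\ge C\,\frac{\log((K+1)/\delta)+\log\log(8/\kappa)}{\kappa}.
\end{equation}
Then, with probability at least $P(\cA(r))-\delta$, Algorithm \ref{alg:main} gives
\[
\hat K=K\qquad\text{and}\qquad|\hat\tau_l-\tau_l|\le r\quad\text{for all }l\le K,
\]
and each $\hat\tau_l$ equals $\tau_l$ or lies on its watermarked side. For the tuned version, the same holds without the term $\log\log(8/\kappa)$.
\end{theorem}

The next statement is in the asymptotic form of \eqref{eq:old}. For fixed $\kappa$, it gives an $O_p(1)$ error with windows and pieces of logarithmic length.

\begin{corollary}\label{cor:Op}
Let $m\to\infty$ with $K$ and $\delta$ fixed, and allow $n$, $B$, $\kappa$ and $s$ to vary. Assume \eqref{eq:score} and \eqref{eq:B}, and that every piece has length at least $3B$. Put $\bar r=\kappa^{-1}\log\log(8/\kappa)$. If $\lim_{M\to\infty}\liminf_mP(\cA(M\bar r))=1$, then Algorithm \ref{alg:main} satisfies $P(\hat K=K)\to1$ and $\max_l|\hat\tau_l-\tau_l|=O_p(\bar r)$.
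\end{corollary}

\subsection{Lower bounds}

An \emph{instance} specifies the LLM, the pieces and the edits. For an integer $L$, let $\cC(\rho,\Delta,L)$ be the class of instances in which
\begin{itemize}
\item the user's tokens are $\cG_0$-measurable and every piece has length at least $L$;
\item almost surely, every interval of length at least $1/\rho$ inside a watermarked piece is $(\rho,\Delta)$-regular.
\end{itemize}
In Examples \ref{ex:its} and \ref{ex:ems}, Corollary \ref{cor:ex} gives $P(\cA(r))=1$ on this class, with $\kappa=\rho^2\Delta/128$ and $B,r$ as in Theorem \ref{thm:main}. Taking $L/6<B\le L/3$, we obtain \eqref{eq:new} whenever
\begin{equation}\label{eq:L}
L\ge C\log(nm/\delta)/(\rho^2\Delta).
\end{equation}

\begin{theorem}\label{thm:lower}
Fix any key distribution, any distribution-preserving decoder, and any estimator based on $(\xi_{1:n},\y_{1:m})$. Say that the estimator \emph{errs by $z$} if $\hat K\ne K$ or $\max_l|\hat\tau_l-\tau_l|\ge z$.
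\begin{itemize}
\item[(i)] Let $K\ge1$, $0<\delta\le1/4$ and $n\ge m\ge2(K+1)L$. Suppose that $x=\log(K/\delta)/(144\rho^2\Delta)$ lies in $[1/\rho,L]$. On some instance in $\cC(\rho,\Delta,L)$ with $K$ change points, the estimator errs by $x/4$ with probability greater than $\delta$.
\item[(ii)] Let $N\ge8$ be an integer, $L\ge16^N\log N$ and $n\ge m\ge3L$. For $N<i\le2N$, take any $(\rho_i,\Delta_i)$ with $\rho_i^2\Delta_i=4^{-i}$. For some such $i$ and some instance in $\cC(\rho_i,\Delta_i,L)$ with one change point, the estimator errs by
\[
\frac{\log\log(1/(\rho_i^2\Delta_i))}{1728\,\rho_i^2\Delta_i}
\]
with probability at least $1-N^{-1/4}$.
\item[(iii)] Let $M=\lfloor n/(2L)\rfloor(\lfloor m/(2L)\rfloor-2)\geq 1$, and suppose that $1/\rho\le L\le\log M/(288\rho^2\Delta)$. On some instance in $\cC(\rho,\Delta,L)$, we have $P(\hat K\ne K)\ge1/4$.
\end{itemize}
The instances in (i) and (ii) have shift zero and no substitutions within the watermarked pieces.
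\end{theorem}

\begin{remark}
Under \eqref{eq:L} and the conditions of (i), the tuned algorithm and part (i) show that the minimax error at confidence $1-\delta$ has the exact order $\log(K/\delta)/(\rho^2\Delta)$. The condition $x\ge1/\rho$ fails only when this quantity is bounded by an absolute constant. By part (ii), no single estimator achieves $O_p(1/(\rho^2\Delta))$ at all signal strengths, so the iterated logarithm in \eqref{eq:new} is necessary. By part (iii), \eqref{eq:L} has the right order for fixed $\delta$ whenever $\log M\asymp\log(nm)$, for example when $n\asymp m$ and $L\le m^{0.99}$. Since the decoder is arbitrary, no distribution-preserving watermark has better rates on these classes than the two examples.
\end{remark}

\section{Discussions}

The difficulty of locating a watermarked passage is governed by $\rho^2\Delta$. The lengths of the text and of the key sequence determine how long a passage must be in order to be found. They have no effect on the rate at which its endpoints can then be located.

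The results have some limits. The constants are not optimized, and we have not evaluated the algorithm numerically. The window size $B$ is an input, although the error bound is the same throughout its permitted range. The lower bounds are worst-case statements for a detector that does not know the next token distributions.

Two extensions remain open. One is to allow insertions and deletions less than $3B$ tokens apart, where the alignment becomes a path instead of a shift. The other is to allow a user who chooses the edit positions after reading the generated text.

\appendix
\numberwithin{equation}{section}
\section{Proofs of the main results}

We set $\cG_i=\cG_0$ for $i<0$ and $\cG_i=\cG_n$ for $i>n$.

\begin{proof}[Proof of Theorem \ref{thm:test}]
Write $X_j=h_s(\xi_{j+d},\y_j)$.

(i) If $j\in I$ and $j+d\in[n]$, then $\y_j$ is $\cG_{j+d-1}$-measurable. For a token written by the user, this is Assumption \ref{ass:user}. For a retained token, it follows from $j+d_W\le j+d-1$. By \eqref{eq:score}, each $X_j$ is therefore $\cG_{j+d}$-measurable with $\bbE[X_j\mid\cG_{j+d-1}]=0$. For $I=(a,b]$, every product in \eqref{eq:E} is positive and has conditional mean one given $\cG_{a+d}$. The weights sum to at most one, so Markov's inequality gives
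\begin{equation}\label{eq:cond}
P(E(I,d)\ge T\mid\cG_{a+d})\le1/T.
\end{equation}

(ii) Let $d=d_W$, $\theta=\sqrt{\kappa/s}\le1$ and $g_j=g_s(\widetilde\mu_j)$. Take any $\lambda$ with $\theta/16<\lambda\le\theta/8$. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, \eqref{eq:rep} and \eqref{eq:score} give
\[
\bbE[(1+\lambda X_j)^{-1}\mid\cG_{j+d-1}]\le1-\lambda g_j+2\lambda^2(s+g_j)\le\exp\big(-\tfrac34\lambda g_j+2\lambda^2s\big).
\]
Put $\Pi=\prod_{j\in I}(1+\lambda X_j)$ and $S=\sum_{j\in I}(\frac34\lambda g_j-2\lambda^2s)$. Each $g_j$ is $\cG_{j+d-1}$-measurable, so successive conditioning gives $\bbE[e^S/\Pi]\le1$. If $I$ is $(\kappa,s)$-strong, then $\sum_jg_j\ge\theta s|I|$, and
\[
S\ge|I|s\lambda\big(\tfrac34\theta-2\lambda\big)\ge|I|s\lambda\theta/2\ge\kappa|I|/32.
\]
Markov's inequality now yields, for every $z>0$,
\begin{equation}\label{eq:single}
P\big(\Pi<z,\ I\text{ is }(\kappa,s)\text{-strong}\big)\le ze^{-\kappa|I|/32}.
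\end{equation}

If $\kappa<16/m$, the bound claimed in (ii) exceeds one. Otherwise, choose $\lambda$ to be the level in $(\theta/16,\theta/8]$. Both $s$ and $\lambda$ are at least $\kappa/16\ge1/m$. Hence they occur in \eqref{eq:E}, and $\omega(s)\omega(\lambda)\ge1/\Lambda_\kappa$. Thus $E(I,d)<T$ implies $\Pi<T\Lambda_\kappa$, and \eqref{eq:single} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
Write $p_w=\mu(w)$ and $y=\Gamma(\xi,\mu)$.

(i) In Example \ref{ex:its}, the score at a fixed token has mean zero, and $h_s^2\le\one\{u\le s\}$. It remains to bound $g_s$ from below. Realize $\pi$ as the ranks of independent uniform variables $X_1,\dots,X_V$, independent of $u$. Since $\bbE[X_w\mid\pi]=\pi(w)/(V+1)$ and $y$ is a function of $(\pi,u)$,
\[
g_s(\mu)=\frac{V+1}{V-1}\,\bbE[(1-2X_y)\one\{u\le s\}].
\]
Let $F(x)=\sum_wp_w\one\{X_w\le x\}$. Then $\bbE F(x)=x$, and almost surely $X_y\le x$ if and only if $u\le F(x)$. Using $1-X_y=\int_0^1\one\{X_y\le x\}dx$, we obtain
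\[
\bbE[(1-2X_y)\one\{u\le s\}]=2\int_0^1\bbE\min\{F(x),s\}\,dx-s=2\int_0^1\bbE\psi(F(x))\,dx,
\]
where $\psi(z)=\min\{z,s\}-sz$. This function is concave and nonnegative on $[0,1]$, and vanishes at $0$ and $1$. In particular $g_s\ge0$, and we may assume $\Delta(\mu)>0$.

Split the vocabulary into two groups by adding each token in turn to the lighter group. The two masses then differ by at most $\max_wp_w$, so the smaller mass $\beta$ lies in $[\Delta(\mu)/2,1/2]$. Independently of the $X_w$, draw $v$ from the lighter group and $v'$ from the other, with probabilities proportional to $\mu$. Given the $X_w$, the variable $\beta\one\{X_v\le x\}+(1-\beta)\one\{X_{v'}\le x\}$ has mean $F(x)$. By Jensen's inequality and $s\le1/2\le1-\beta$,
\[
\bbE\psi(F(x))\ge x(1-x)\{\psi(\beta)+\psi(1-\beta)\}=x(1-x)\min\{\beta,s\}.
\]
Integration gives $g_s(\mu)\ge\min\{\beta,s\}/3\ge\min\{\Delta(\mu),s\}/6$.

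(ii) In Example \ref{ex:ems}, a token $w$ with $p_w>0$ is selected, given $U_w=x$, with probability $\prod_{v\ne w}x^{p_v/p_w}=x^{(1-p_w)/p_w}$. This gives the known formula $P(U_y\le x)=\sum_wp_wx^{1/p_w}$ (see \cite{LRW1}), where the sum is over the support of $\mu$. Hence
\[
g_s(\mu)=(1-s)\sum_wp_w\big\{1-(1-s)^{(1-p_w)/p_w}\big\}.
\]
All terms are nonnegative. Drop the term of one most likely token. The remaining $p_w$ are at most $1/2$ and sum to $\Delta(\mu)$. Since $1-(1-s)^a\ge1-e^{-sa}\ge\frac12\min\{1,sa\}$, each remaining term is at least $\frac12\min\{p_w,s/2\}$. Therefore
\[
g_s(\mu)\ge\tfrac14\min\{\Delta(\mu),s/2\}\ge\tfrac18\min\{\Delta(\mu),s\}.
\]
The score at a fixed token has mean zero, and $\bbE h_s(\xi,y)^2=(s+g_s)(1-2s)+s^2\le s+g_s$.

(iii) If $\Delta/2<s\le\Delta$, then $\min\{z,s\}\ge(s/\Delta)\min\{z,\Delta\}$ for $z\ge0$. On a $(\rho,\Delta)$-regular interval, the left side of \eqref{eq:strong} is thus at least $\rho s/8$. For $\kappa=\rho^2\Delta/128$ we have $\kappa\le s$ and $\sqrt{\kappa s}\le\rho s/8$.
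\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
The first claim follows from (a) and $\sum_{k\ge k_0}1/T_k=\epsilon$. For \eqref{eq:tail} we may assume $\gamma r\ge4$, since otherwise the bound exceeds one.

Let $t$ be left-clean with $\tau+r<t\le b$. Define $k$ by $2^{k+1}\le t-\tau<2^{k+2}$. Then $2^k>r/4\ge2^{k_0}$ and $k\le k_1$. The interval $I=I_k^-(t)$ satisfies $E(I)<T_k$ and
\[
I\subset(\tau,t]\subset(\tau,b]\cap(\tau,\tau+4|I|].
\]
For each $k$, at most four dyadic intervals of length $2^k$ lie in this last set. By (b), the probability in \eqref{eq:tail} is at most $4\Lambda\sum T_ke^{-x_k}$, where $x_k=\gamma2^k$ and the sum is over $k$ with $2^k>r/4$.

These $x_k$ exceed $\gamma r/4\ge1$ and double at each step, so $\sum1/x_k\le2$. Also $k-k_0+2\le H+\log_2x_k\le Hx_k$, which gives $T_k\le H^2x_k^2/\epsilon$. Since $x^3e^{-x/2}\le11$ for $x\ge0$,
\[
4\Lambda\sum T_ke^{-x_k}\le\frac{44\Lambda H^2}{\epsilon}\sum\frac{e^{-x_k/2}}{x_k}\le\frac{88\Lambda H^2}{\epsilon}\,e^{-\gamma r/8}.\qedhere
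\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:window}]
Let $b=\lfloor m/(B+1)\rfloor$ and $\tau=\lfloor\tau^*/(B+1)\rfloor$. The variables $p_{i(B+1)}$, $i\in[b]$, are independent, and are uniform for $i\le\tau$. For $I\subset[b]$, let $F_I$ be their empirical cdf over $i\in I$, and put
\[
E(I)=\tfrac12\exp\Big(2|I|\sup_{x\in[0,1]}|F_I(x)-x|^2\Big).
\]
Put $E(I)=0$ for other intervals. For i.i.d.\ uniform variables, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} states that $P(\sup_x|F_I(x)-x|\ge z)\le2e^{-2|I|z^2}$ for all $z>0$. This gives condition (a) of Proposition \ref{prop:one}.

Now let $I\subset(\tau,b]$ with $|I|\ge D^{-2}$, and set $\gamma=D^2/2$. Hoeffding's inequality, applied at points approaching the supremum of $|\bbE F_I(x)-x|$, gives $P(\sup_x|F_I(x)-x|<D/2)\le e^{-\gamma|I|}$. If $2T\le e^{\gamma|I|}$, this event contains $\{E(I)<T\}$. If not, then $2Te^{-\gamma|I|}>1$. So condition (b) holds with $\Lambda=2$ and $\cA$ the whole space, for every $r\ge4D^{-2}$.

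Take $k_0=0$, $k_1=\lceil\log_2m\rceil$, $\epsilon=\delta/2$ and $r=C\{\log(2/\delta)+\log\log(8/D)\}/D^2$. Then \eqref{eq:tail} is at most $\epsilon$. Let $\hat t$ be the largest left-clean integer in $[0,b]$, which exists because $0$ is left-clean. With probability at least $1-\delta$, we have $\tau\le\hat t\le\tau+r$. In that case $\hat\tau=(B+1)\hat t$ is within $(B+1)r$ of $\tau^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Lambda=\Lambda_\kappa$ for Algorithm \ref{alg:main} and $\Lambda=1$ for the tuned version. By \eqref{eq:cond} and \eqref{eq:single}, Theorem \ref{thm:test} holds for both versions with this $\Lambda$.

\emph{Step 1: the shifts.} Let $\cB$ be the event that $\cD_J=\emptyset$ for every block $J$ inside a non-watermarked piece, and that $\cD_J$ is nonempty with maximum $d_W$ for every block $J$ inside a watermarked piece $W$. There are at most $m$ blocks, and at most $n$ shifts are tried for each. With $T_*=4nm^2/\delta$, Theorem \ref{thm:test} gives
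\begin{equation}\label{eq:stage1}
P(\cA(r)\setminus\cB)\le\frac{nm}{T_*}+mT_*\Lambda e^{-\kappa B/32}\le\frac{\delta}{2m}.
\end{equation}
The last inequality uses \eqref{eq:B} and $\Lambda\le\{\log_2(32m)\}^4$, which holds because $1/\kappa\le B\le m$.

\emph{Step 2: the pilot estimates.} Work on $\cB$. Every piece has length at least $3B$, so it contains at least two consecutive blocks. Moreover, a block that straddles two pieces has one neighbor inside each of them. Three facts follow.
\begin{itemize}
\item A block inside a non-watermarked piece has a neighbor in the same piece, so it stays unflagged.
\item A block inside a watermarked piece, or straddling two such pieces, ends up flagged.
\item A block straddling a change point has one flagged and one unflagged neighbor.
\end{itemize}
The flags therefore switch exactly once at each change point, in the correct direction, and nowhere else. Hence $\hat K=K$ and $|a_l-\tau_l|<B$ for all $l$. If $K=0$, the proof is complete.

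Suppose that a watermarked piece $W$ begins at $\tau_l+1$. Then $(a_l+B,a_l+2B]\subset(\tau_l,\tau_l+3B]\subset W$, so the algorithm uses the true shift $d_W$. Its search range contains $\tau_l$ and ends before $\tau_l+2B$. The mirror statements hold if $W$ ends at $\tau_l$.

\emph{Step 3: refinement.} Let $W$ begin at $\tau_l+1$. Apply Proposition \ref{prop:one}, without conditioning on $\cB$, to the statistics $E(\cdot,d_W)$ with
\[
\tau=\tau_l,\qquad b=\tau_l+2B,\qquad\epsilon=\frac{\delta}{4K},\qquad\gamma=\frac{\kappa}{32},\qquad\cA=\cA(r).
\]
Condition (a) follows from Theorem \ref{thm:test}(i), because $I_k^-(\tau_l)\subset(\tau_l-2B,\tau_l]$ lies in a non-watermarked piece. Condition (b) follows from Theorem \ref{thm:test}(ii) and the definition of $\cA(r)$. In both versions $2^{k_0}\le1/\kappa$, so $k_0\le k_1$ and $r\ge2^{k_0+2}$. The bound \eqref{eq:tail} is at most $\epsilon$ as soon as
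\[
r\ge\frac{256}{\kappa}\log\frac{88\Lambda H^2}{\epsilon^2}.
\]
For Algorithm \ref{alg:main}, $H=2+\log_2(32/\kappa)$, and this follows from \eqref{eq:r}. For the tuned version, $\Lambda=1$ and $H\le8$, so the iterated logarithm is not needed.

Thus, on $\cA(r)$ and outside an event of probability at most $2\epsilon$, the point $\tau_l$ is left-clean and no $t$ with $\tau_l+r<t\le\tau_l+2B$ is left-clean. If $\cB$ also occurs, Step 2 gives $\tau_l\le\hat\tau_l\le\tau_l+r$.

The reflection $(a,b]\mapsto(-b,-a]$ preserves dyadic intervals and maps $I_k^+(t)$ to $I_k^-(-t)$. So the proposition also applies when $W$ ends at $\tau_l$, and gives $\tau_l-r\le\hat\tau_l\le\tau_l$. The total probability excluded from $\cA(r)$ is at most $\delta/(2m)+2K\epsilon\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Op}]
The bound \eqref{eq:stage1} holds for every $r$. Taking $r=M\bar r$ and then letting $M\to\infty$ shows that $P(\cB)\to1$. As $K$ is fixed, it suffices to treat one change point $\tau$. Suppose that the watermarked piece lies to its right and has shift $d$.

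For $r=M\bar r$, the bound \eqref{eq:tail} is at most $C\epsilon^{-1}\{\log(8/\kappa)\}^{6-M/256}$. This tends to zero as $M\to\infty$, uniformly in $\kappa\le1/2$, and controls the error to the right.

For the error to the left, fix an integer $M$, and put $q=M^2$ and $t_i=\tau-i2^{q+1}$ for $0\le i<M$. By \eqref{eq:B}, $M2^{q+1}\le B$ for large $m$. All the intervals $I_k^-(t_i)$ with $k\le k_1$ then lie in $(\tau-3B,\tau]$, which is non-watermarked. The probability that some $t_i$ violates \eqref{eq:clean} at a scale $k>q$ is at most $M\epsilon/(q+2)\le1/M$.

At the scales $k\le q$, the intervals attached to $t_i$ lie in $(t_i-2^{q+1},t_i]$, and these ranges are disjoint. A violation by $t_i$ at such a scale is a $\cG_{t_i+d}$-measurable event. By \eqref{eq:cond}, its conditional probability given $\cG_{t_i-2^{q+1}+d}$ is at most $\epsilon$. Hence all $M$ points have such a violation with probability at most $\epsilon^M$.

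If $\cB$ occurs and some $t_i$ is left-clean, then $\hat\tau\ge t_i$; this is automatic when $t_i$ lies to the left of the search range. Therefore
\[
\limsup_mP\big(\cB,\ \hat\tau<\tau-M2^{M^2+1}\big)\le\epsilon^M+1/M.
\]
The error to the left is thus $O_p(1)$, and $\bar r\ge1$. If the watermarked piece lies to the left of $\tau$, use $t_i=\tau+i2^{q+1}$ and the ranges $(t_i,t_i+2^{q+1}]$, again conditioning from left to right.
\end{proof}

The lower bounds use one construction on the tokens $\{1,2\}$. A \emph{fair token} is uniform on $\{1,2\}$, and a \emph{fair step} is a generation step with this uniform next token distribution. For $z\in\{1,2\}$, let $\mu^z$ put mass $1-\Delta$ on $z$ and mass $\Delta$ on the other token. Set $c=\max\{1,\lfloor1/(3\rho)\rfloor\}$, so that $1/(6\rho)\le c\le1/\rho$.

A \emph{cell} consists of $c$ consecutive generation steps, defined as follows. Draw independent fair tokens $z_1,\dots,z_c$ and an independent uniform index $j_*\in[c]$. Step $j_*$ has next token distribution $\mu^{z_{j_*}}$, and every other step $j$ has the point mass at $z_j$. These draws are independent across cells and belong to $\cG_0$, so the detector does not see them.

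\begin{lemma}\label{lem:cell}
Let $\Gamma$ be distribution-preserving.
\begin{itemize}
\item[(i)] In a fully retained piece made of cells and fair steps, every interval of length at least $1/\rho$ is $(\rho,\Delta)$-regular.
\item[(ii)] Let $\ell$ be a multiple of $c$. Let $Q$ be the joint law of the keys and tokens in $\ell/c$ cells, and $Q_0$ the law of $\ell$ keys and $\ell$ independent fair tokens. Then $R=dQ/dQ_0$ exists. Under $Q_0$, it has conditional mean one given the keys and also given the tokens, and $\bbE_{Q_0}R^2\le\exp(72\rho^2\Delta\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cell}]
(i) If $c=1$, every step has $\Delta(\widetilde\mu_j)\ge\Delta$. Otherwise $|I|\ge1/\rho\ge3c$. The cells and fair steps are units of length at most $c$, each containing a step with $\Delta(\widetilde\mu_j)\ge\Delta$. The interval $I$ contains at least $(|I|-2c)/c\ge|I|/(3c)\ge\rho|I|$ whole units.

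(ii) Put $Z(\xi,w)=\one\{\Gamma(\xi,\mu^1)=w\}+\one\{\Gamma(\xi,\mu^2)=w\}-1$. Given the keys and $j_*$, the tokens of a cell are independent. Token $j_*$ equals $w\in\{1,2\}$ with probability $(1+Z(\xi_{j_*},w))/2$, and the others are fair. The likelihood ratio of one cell is therefore
\[
1+\frac1c\sum_{j=1}^cZ(\xi_j,w_j),
\]
and $R$ is the product of these ratios over the cells. For each $w\in\{1,2\}$, we have $\bbE Z(\xi,w)=\mu^1(w)+\mu^2(w)-1=0$. Also $Z(\xi,1)+Z(\xi,2)=0$ almost surely. These identities give the two conditional means.

Finally, $Z^2=\one\{\Gamma(\xi,\mu^1)=\Gamma(\xi,\mu^2)\}$. This event requires $\Gamma(\xi,\mu^1)=2$ or $\Gamma(\xi,\mu^2)=1$, so $\bbE_{Q_0}Z^2\le2\Delta$. By independence,
\[
\bbE_{Q_0}R^2\le(1+2\Delta/c)^{\ell/c}\le\exp(2\Delta\ell/c^2)\le\exp(72\rho^2\Delta\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In every instance below, the user writes independent fair tokens, watermarked pieces are fully retained, and all generation steps outside cells are fair. Regularity then follows from Lemma \ref{lem:cell}(i). We use the Cauchy--Schwarz inequality in the form
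\begin{equation}\label{eq:cs}
P(A)^2\le P_0(A)\,\bbE_{P_0}(dP/dP_0)^2.
\end{equation}

(i) Let $P_0$ have alternating pieces, change points $2L,4L,\dots,2KL$, and shift zero. Put $\ell=c\lfloor x/c\rfloor$. Since $x\ge c$, we have $x/2\le\ell\le x\le L$. For $l\in[K]$, obtain $P_l$ from $P_0$ by extending the watermarked piece at the $l$th change point by $\ell$ positions, filled with cells. All these instances belong to $\cC(\rho,\Delta,L)$. The data outside the extension are independent of the data in it and have the same law under $P_0$ and $P_l$. So Lemma \ref{lem:cell}(ii) gives $\bbE_{P_0}(dP_l/dP_0)^2\le\sqrt{K/\delta}$.

For $0\le l\le K$, let $A_l$ be the event that $\hat K=K$ and that every estimate is at distance less than $\ell/2$ from the corresponding change point of $P_l$. These events are disjoint. If $P_l(A_l)\ge1-\delta$ for all $l$, then \eqref{eq:cs} gives
\[
K(1-\delta)^2\le\sqrt{K/\delta}\,\sum_{l=1}^KP_0(A_l)\le\sqrt{K\delta}.
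\]
This is impossible, since $(1-\delta)^2\ge9/16$ and $\sqrt{\delta/K}\le1/2$. As $\ell/2\ge x/4$, the claim follows.

(ii) Let $P_0$ be non-watermarked on $(0,2L]$ and watermarked with shift zero on $(2L,m]$. Let $c_i$ be the cell length for $\rho_i$, and put $x_i=4^i\log N/144\le L$. Since $\rho_i\Delta_i\le2^{-i}$, we have $\rho_ix_i\ge2^i\log N/144\ge1$. Hence $x_i\ge c_i$, and $\ell_i=c_i\lfloor x_i/c_i\rfloor$ lies in $[x_i/2,x_i]$. In particular, $\ell_{i+1}\ge2\ell_i$.

Obtain $P_i\in\cC(\rho_i,\Delta_i,L)$ by extending the watermarked piece $\ell_i$ positions to the left, using cells with parameters $(\rho_i,\Delta_i)$. Then $\bbE_{P_0}(dP_i/dP_0)^2\le\sqrt N$. The events
\[
A_i=\{\hat K=1,\ 2\ell_i/3<2L-\hat\tau_1<4\ell_i/3\}
\]
are disjoint, so \eqref{eq:cs} gives $\sum_iP_i(A_i)^2\le\sqrt N$. There are $N$ terms, and thus $P_i(A_i)\le N^{-1/4}$ for some $i$. Outside $A_i$, the estimator errs under $P_i$ by $\ell_i/3\ge4^i\log N/864$. It remains to note that $\log\log4^i\le\log(2N\log4)\le2\log N$.

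(iii) Let $P_0$ be entirely non-watermarked, and put $\ell=c\lceil L/c\rceil\in[L,2L]$. Consider the $M$ pairs $(a,b)$ with $0\le a<\lfloor n/(2L)\rfloor$ and $1\le b\le\lfloor m/(2L)\rfloor-2$. Under $P_{a,b}$, the generation steps $(2La,2La+\ell]$ form cells, and their output is copied to the positions $(2Lb,2Lb+\ell]$. The user writes the rest. This instance belongs to $\cC(\rho,\Delta,L)$ and has two change points.

By Lemma \ref{lem:cell}(ii), the ratio $R_{a,b}=dP_{a,b}/dP_0$ has second moment at most $\sqrt M$ under $P_0$. Two ratios with $a\ne a'$ involve disjoint keys, so given the text they are independent with mean one. Two ratios with $b\ne b'$ involve disjoint tokens, so given the keys they are independent with mean one. The $M$ ratios are therefore uncorrelated, and their average has variance at most $M^{-1/2}\le1$.

The average $\bar P$ of the $P_{a,b}$ is thus within total variation distance $1/2$ of $P_0$. Consequently $P_0(\hat K\ne0)+\bar P(\hat K=0)\ge1/2$, and $P(\hat K\ne K)\ge1/4$ on at least one of these instances.
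\end{proof}

\end{document}
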